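\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\mathrm{dist}}

\title{Byzantine-Resilient Dynamic Median Consensus Over Random Expander Networks in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study median consensus from noisy observations when $f$ of the $N$ agents are Byzantine, with $f$ up to a small constant fraction of $N$. The links fail at random in a graph of bounded degree, and the algebraic connectivity of the mean Laplacian is bounded below by a constant. The agents know $N$ and these bounds, but not the topology. The Byzantine agents are fixed in advance and see the whole state of the network. We give an algorithm under which, with probability $1-1/N$ and from time $O(\log^4N)$ onward, all but $O(f)$ agents hold exactly the same estimate. This estimate converges to the set of values within $O(f)$ ranks of the honest median. Message lengths and local computation are polynomial in $N$. The main tool is a polynomial-time decoder that lets almost every agent receive the messages of almost every other agent in $O(\log N)$ rounds. For known topologies, it gives almost-everywhere reliable transmission with linearly many faults on every bounded-degree expander, a task for which Upfal's protocol needs exponential computation.
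\end{abstract}

\section{Introduction}
The median is a natural target for consensus because a few corrupted data points cannot move it far in rank. An attacker who captures an agent, however, also controls every message that the agent relays, and in a sparse network almost all information is relayed. This paper asks whether the robustness of the median survives such attacks, and how long consensus then takes.

Median consensus protocols are known for fixed networks \cite{fgp}, open networks \cite{dashti} and asynchronous gossip \cite{elst}. Yu, Chen and Kar \cite{yck} introduced the setting used here, in which observations carry white noise and a decaying bias and the network is connected only on average. Their algorithm clips the innovations, but its consensus term is linear, so a Byzantine agent can dictate the next state of any neighbor. Total variation penalties limit the influence of stubborn agents \cite{bbj}. Trimming rules resist Byzantine agents under strong conditions on the graph, and keep the result in the range of the honest values \cite{leblanc}. Rank guarantees under attack are available on complete networks \cite{stolz,hkrs}.

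When degrees are bounded, the attacker can surround some honest agents, so the goal becomes \emph{almost-everywhere} agreement \cite{dppu}. The case of linearly many faults is difficult for a simple reason. A path between two typical agents has length of order $\log N$, and all but a fraction $N^{-c}$ of such paths may meet a Byzantine agent. Nearly everything that an agent hears about distant agents may therefore be forged.

We make two contributions, both for bounded-degree expanders with a small constant fraction of Byzantine agents fixed in advance, and both with messages of polynomial length. The first is a deterministic polynomial-time decoder that separates genuine reports from forged ones after $O(\log N)$ rounds, without knowledge of the topology. The second, built on it, is a randomized algorithm for exact agreement on an approximate median in polylogarithmic time, under the observation model of \cite{yck} and with random link failures. Its rank error and the number of agents it gives up are both $O(f)$, which is the best possible order.

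The closest works are \cite{upfal}, \cite{bm} and \cite{adp}. Upfal \cite{upfal} tolerates linearly many faults on bounded-degree expanders, but needs a known topology and exponential local computation. Bafna and Minzer \cite{bm} achieve polylogarithmic work with linearly many faults on a specially constructed constant-degree network that the agents know. The earlier polylogarithmic-time protocol of \cite{kssv} also uses a designed, known network, of polylogarithmic degree. For unknown expanders, polylogarithmic time was known with $\sqrt N/\mathrm{polylog}\,N$ faults \cite{apr}. Augustine, Dufoulon and Pandurangan \cite{adp} tolerate $o(N/\log N)$ faults in $\tilde O(N^2)$ rounds, and $o(N/\log^2N)$ faults in $\tilde O(N)$ rounds. They ask whether $N/\mathrm{polylog}\,N$ faults can be tolerated in polylogarithmic time.

To our knowledge, ours is the first protocol for arbitrary bounded-degree expanders that combines linearly many faults, polylogarithmic time and polynomial computation, even when the topology is known. Our messages are much longer than the polylogarithmic ones of \cite{adp}, so we answer their question only with that bandwidth restriction lifted.

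Section II states the model. Section III gives the algorithm and the two theorems, and Section IV proves them. Section V discusses sharpness and limitations.

\textit{Notation:} The set of agents is $V$, with $|V|=N$. The network at time $t$ is $G(t)$, with Laplacian $L(t)$, and $\lambda_2$ denotes the second smallest eigenvalue. For a matrix $P$ we write $P(n,S)=\sum_{m\in S}P(n,m)$ and $P(S,S')=\sum_{n\in S}P(n,S')$. The all-ones vector is $\mathbf 1$. The \emph{spread} of a family of numbers is its maximum minus its minimum.

\section{Problem formulation}
A set $B$ of $f$ agents is Byzantine, and $H=V\setminus B$ is the set of honest agents. Each $n\in H$ observes
\begin{equation*}
\theta_n(t)=\theta_n+w_n(t)+\nu_n(t),\qquad t=0,1,\ldots
\end{equation*}
The values $\theta_n$ need not be distinct. A number $y$ is an \emph{$r$-median} of a family $(q_n)_{n\in H}$ if at least $|H|/2-r$ of the $q_n$ are at most $y$ and at least $|H|/2-r$ of them are at least $y$. Let $\Theta_r$ be the set of $r$-medians of $(\theta_n)_{n\in H}$. Thus $\Theta_0$ is the usual set of medians.

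\begin{assumption}\label{a:net}
The graphs $G(t)$ are i.i.d. subgraphs of an undirected graph of maximum degree at most $\Delta$, and $\lambda_2(\mathbb E L(t))\ge\lambda>0$. The agents share a clock and know $N$, $\Delta$ and $\lambda$. Each agent can tell its own links apart and sees which of them are up. Each honest agent $n$ has an identifier $\id_n$ of $O(\log N)$ bits, and these are distinct.
\end{assumption}

\begin{remark}
We treat $\Delta$ and $\lambda$ as constants. The model is then that of \cite{yck}, restricted to bounded-degree networks that are expanders on average. No single $G(t)$ has to be connected. The agents do not know the topology, the link probabilities, the other identifiers, or $f$.
\end{remark}

\begin{assumption}\label{a:obs}
For each $n\in H$, the noise $w_n(t)$ is i.i.d. in $t$ with mean zero and finite variance, and $|\nu_n(t)|\le v_0(t+1)^{-\delta}$ almost surely, where $v_0,\delta>0$.
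\end{assumption}

\begin{assumption}\label{a:adv}
The set $B$ is fixed before the algorithm starts. Its members collude, have unlimited computing power, see all past and present states, coins and messages, and may send anything on their links. In particular they may claim any identifier. Each coin tossed by an honest agent is independent of the past and of the link and observation processes.
\end{assumption}

\section{Algorithm and main results}
Fix a constant $\alpha\in(0,10^{-5}]$ and put
\begin{equation*}
\sigma=\alpha/4,\qquad \epsilon=\alpha/100,\qquad \ell=\lceil\log_2N\rceil .
\end{equation*}
Implied constants depend only on $\Delta$, $\lambda$ and $\alpha$. Every message has a format and length fixed by the schedule. A missing or malformed message is replaced by a default one, and so is any quantity that the rules below leave undefined.

\subsection{Rounds and exchanges}
Let $p=\lambda/(16\Delta)$. The agents watch their links for $\lceil p^{-2}\ln(\Delta N^3)\rceil$ steps and keep those that were up in at least a fraction $2p$ of the steps. Call the kept graph $G_*$ and its Laplacian $L_*$. Time is then divided into \emph{rounds}. Round $i\ge1$ lasts $\lceil p^{-1}\ln(\Delta N^3i^2)\rceil$ steps, during which each agent repeats one message on its kept links.

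Pad $G_*$ with self-loops so that each agent has $2\Delta$ links. Let $k$ be the least integer with $(1-\lambda/(4\Delta))^k\le\sigma$, and set
\begin{equation*}
d=(2\Delta)^k,\qquad P=\bigl(I-L_*/(2\Delta)\bigr)^k .
\end{equation*}
The $d$ walks of length $k$ from an agent $n$ are its \emph{ports}, and $n[j]$ is the endpoint of port $j$. Thus $P(n,m)$ is the fraction of the ports of $n$ that lead to $m$. In an \emph{exchange}, every agent issues one message, and $k$ rounds of forwarding deliver the message of $n[j]$ to port $j$ of $n$, unless a Byzantine agent interferes.

\subsection{Gathering}
Suppose each agent holds a bit string called its \emph{label}. The \emph{view} $Y_0(n)$ of order $0$ is the label of $n$. In successive exchanges the agents send their current views and form
\begin{equation*}
Y_{i+1}(n)=\bigl(Y_i(n);\,y_1,\ldots,y_d\bigr),
\end{equation*}
where $y_j$ is the view that arrived on port $j$. We call $y_1,\ldots,y_d$ the \emph{children} of this view. The \emph{prefixes} of a view are the view itself and the views obtained by repeatedly taking the first component. The last of them is its label.

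In the procedure \textsc{Gather}, each label begins with the identifier of its owner. Let $M=d^{2\ell}$ and $D=\lceil\epsilon^{-1}\log_2M\rceil$. The agents form views up to order $2\ell+D$. Each agent $v$ then computes the following, with no further communication.

\textit{1) Count.} Starting from $Y_{2\ell+D}(v)$, pass to a child $2\ell$ times in all possible ways. This gives a multiset of $M$ views of order $D$. For a view $x$, let $\mu(x)$ be the number of them that have $x$ as a prefix.

\textit{2) Link.} For each level $i\in\{0,\ldots,D-1\}$, build a graph whose vertices are the views $x$ of order $i$ with $\mu(x)>0$. At most one view $y$ of order $i+1$ has prefix $x$ and satisfies $\mu(y)>\mu(x)/2$. If it exists, let $a(x,x')$ be the number of its children equal to $x'$. Otherwise let $a(x,x')=0$. Define symmetric weights
\begin{equation*}
\omega(x,x')=d^{-1}\min\{a(x,x'),a(x',x)\}.
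\end{equation*}

\textit{3) Cluster.} For each level, find a feasible matrix $X$ whose cost is within $1$ of the optimum of
\begin{equation}\label{eq:sdp}
\begin{split}
\text{minimize }\ &\textstyle\sum_{x,x'}\omega(x,x')(1-X_{xx'})\\
\text{subject to }\ &X\succeq0,\quad X_{xx}=1,\quad X_{xx'}\ge0,\\
&\textstyle\sum_{x'}X_{xx'}\le N\ \text{ for all }x.
\end{split}
\end{equation}
Each vertex $x$ of each level gives a \emph{candidate}, namely the set of labels of the vertices $x'$ with $X_{xx'}\ge1/2$.

\textit{4) Test.} Given a set $S$ of labels, a view of order $0$ \emph{accepts} $S$ if it belongs to $S$. A view of higher order accepts $S$ if fewer than $2\alpha d$ of its children fail to accept $S$. Agent $v$ outputs the first candidate of size at most $(1+\alpha)N$ that $Y_{\ell+1}(v)$ accepts.

\begin{remark}
Step 2 is the central idea. The attacker can outvote the true continuation of any honest view. Each time it does so, the count of the true view is at least halved, and this count starts at most at $M$ and never falls below $1$. So at some level almost no honest view is outvoted. At that level the graph contains a nearly complete copy of the true network, attached to the forged vertices by a small cut, and \eqref{eq:sdp} finds it.
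\end{remark}

\subsection{Broadcast}
The attacker can choose which labels \textsc{Gather} loses after seeing them. The next procedure fixes the losses once and for all.

In a one-time \emph{mapping} stage, the agents exchange identifiers and run \textsc{Gather} on the labels $(\id_n;\id_{n[1]},\ldots,\id_{n[d]})$. Let $I_v$ be the set of identifiers that begin exactly one label in the output of $v$. For $\iota\in I_v$, let $g_v(\iota,j)$ be the $j$th neighbor listed in that label.

In a call of \textsc{Broadcast}, every agent has a message. The agents form views $Z_0(n),\ldots,Z_\ell(n)$ with the messages as labels, and run \textsc{Gather} on the labels $(\id_n;Z_\ell(n))$. For $\iota\in I_v$, agent $v$ takes $\hat Z_\ell(\iota)$ from the unique output label that begins with $\iota$.

It then works downward, for $i=\ell-1,\ldots,0$. The $j$th \emph{vote} for $\iota$ is the $j'$th child of $\hat Z_{i+1}(\iota')$, where $\iota'=g_v(\iota,j)$ and $j'$ is the first port with $g_v(\iota',j')=\iota$. The view $\hat Z_i(\iota)$ is the one with more than $d/2$ votes. Finally, $v$ outputs $\hat Z_0(\iota)$ as the message of $\iota$.

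\subsection{Agreement}
Let $\Lambda=\lceil128\ln(8N^2)\rceil$. The procedure $\textsc{Avg}_h$ starts from bits $y_n\in\{0,1\}$ and has stages $i=0,\ldots,h-1$. Stage $i$ uses the step size $\gamma=2^{-i}/\Lambda$ and repeats the update
\begin{equation}\label{eq:sign}
y_n\leftarrow y_n+\frac{\gamma}{d}\sum_{j=1}^d\mathrm{sign}\bigl(y_{n[j]}-y_n\bigr)
\end{equation}
$16\Lambda$ times, using the received values and $\mathrm{sign}(0)=0$.

In a \emph{phase}, each agent $v$ holds a bit and has chosen an identifier as its \emph{king}. The agents apply $\textsc{Avg}_7$ to their bits, and each broadcasts the indicator of $y_v\ge1/2$. The new bit of $v$ is $1$ if $y_v\ge0.6$, is $0$ if $y_v\le0.4$, and otherwise is the bit that $v$ received from its king.

Kings come from a lottery, held once after the mapping stage. Let $J$ be the largest power of two with $\kappa:=N/J\ge c_1\ln N$, where $c_1$ is a large absolute constant. There are $J$ \emph{blocks}, named by the bit strings of length $\log_2J$, and each has $\lceil100\kappa\rceil$ \emph{slots}. Every agent chooses a block and a slot in it uniformly at random, and broadcasts the choice. For agent $v$, the king of a slot is the unique identifier in $I_v$ that claims it.

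Given one or two blocks, the procedure \textsc{Agree} runs one phase for each of their slots in order, followed by one more phase with a default king. It is applied to a string by treating all bits in parallel.

The agents next \emph{elect} a block. Block $b$ is \emph{heavy for $v$} if more than $1.05\kappa$ identifiers in $I_v$ claim it. For all blocks in parallel, the agents apply $\textsc{Avg}_{\ell+7}$ to the indicators of heaviness, and $v$ obtains scores $s_v(b)$. Place the blocks at the leaves of a complete binary tree, each as the winner of its leaf, and process the tree upward, one level at a time. At an inner node, agent $v$ holds winners $b_v,b'_v$ of the two children. Using the kings of these two blocks, it runs \textsc{Agree} twice:
\begin{itemize}
\item on the string $(b_v,b_v')$, obtaining $(e,e')$;
\item on the indicator of $s_v(e)\le s_v(e')$.
\end{itemize}
Its winner is $e$ if the second result is $1$, and $e'$ otherwise. All later calls of \textsc{Agree} use the winner at the root.

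The procedure \textsc{Median} takes $K$-bit integers $q_n$ and performs $K$ steps of bisection. In each step the agents apply $\textsc{Avg}_{\ell+2}$ to the indicators of $q_n\le z$, where $z$ is the largest integer in the lower half of the current interval. They run \textsc{Agree} on the indicators of $y_v\ge1/2$, and keep the lower half if the result is $1$ and the upper half otherwise.

\subsection{The estimator}
After the mapping stage, the lottery and the election, the agents run consecutive \emph{frames}. In a frame that starts at time $s$, agent $n$ takes its local average
\begin{equation*}
\bar\theta_n(s)=\frac1s\sum_{t<s}\theta_n(t),
\end{equation*}
projects it on $[-s,s]$, and rounds it to a multiple of $1/s$. The agents run \textsc{Median} on these numbers, encoded as $O(\log s)$-bit integers. The estimate $x_n(t)$ is the result of the last completed frame. We call the whole algorithm BMED.

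\begin{remark}
Several ingredients are borrowed. Views are standard in anonymous networks \cite{yk}, and the count in Step 2 is a halving argument in the sense of \cite{littlestone}. Program \eqref{eq:sdp} and the comparison used to analyze it follow the crude semidefinite programs of \cite{kmm,mmv}, with expansion used as in \cite{akkstv}. The core defined in Section IV and the test in Step 4 are modeled on \cite{upfal}, and downward voting resembles the decoding of expander codes \cite{ss}. Update \eqref{eq:sign} is the sign dynamics of \cite{bbj,fgp}. Phases with a king come from \cite{bgp}, the search for a light block from \cite{feige}, and election trees from \cite{kssv}.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:net}--\ref{a:adv} hold and take $\alpha=10^{-5}$. There is a constant $C_0$, depending only on $\Delta$ and $\lambda$, with the following property. If $N\ge C_0$ and $f\le N/(10C_0)$, then with probability at least $1-1/N$ there is a set $\C$ of at least $N-C_0f$ honest agents such that under BMED:
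\begin{itemize}
\item[(a)] For every $t\ge C_0\log^4N$, all agents in $\C$ hold the same estimate $x(t)$.
\item[(b)] If in addition $t\ge2\max_{n\in H}|\theta_n|$, then
\begin{equation*}
\dist\bigl(x(t),\Theta_{C_0f}\bigr)\le\max_{\substack{n\in H\\ t/2\le s\le t}}|\bar\theta_n(s)-\theta_n|+\frac2t .
\end{equation*}
\item[(c)] For every $\tau<\min\{1/2,\delta\}$,
\begin{equation*}
\lim_{t\to\infty}(t+1)^\tau\dist\bigl(x(t),\Theta_{C_0f}\bigr)=0 .
\end{equation*}
\end{itemize}
At time $t$, message lengths and local computation are polynomial in $N$ and $\log t$.
\end{theorem}

After a polylogarithmic transient, the network thus performs like a fusion center that receives all local averages, $O(f)$ of them corrupted. Theorem \ref{thm:main} rests on the following result for fixed networks, in which a round is a single step.

\begin{theorem}\label{thm:fixed}
Let the network be a fixed graph $G_*$ with maximum degree at most $\Delta$ and $\lambda_2(L_*)\ge\lambda/2$, with agents as in Assumptions \ref{a:net} and \ref{a:adv}. There is a constant $C_1=C_1(\Delta,\lambda,\alpha)$ such that, if $N\ge C_1$ and $f\le N/(10C_1)$, the following hold for a set $\C$ of at least $N-C_1f$ honest agents that is determined by $G_*$ and $B$.
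\begin{itemize}
\item[(a)] The mapping stage determines, for each $v\in\C$, a set $\C_v\subseteq\C$ with $|\C_v|\ge(1-22\alpha)N$ whose identifiers lie in $I_v$, and $|I_v|\le(1+\alpha)N$. In every later call of \textsc{Broadcast}, $v$ outputs the true message of every agent in $\C_v$. Both procedures are deterministic and take $O(\log N)$ rounds.
\item[(b)] If the agents know the topology and use it in place of the mapping stage, then one can take $\C_v=\C$.
\item[(c)] The lottery and the election take $O(\log^3N)$ rounds. With probability at least $1-N^{-2}$, all later calls of \textsc{Agree} and \textsc{Median} give a common output on $\C$. The output of \textsc{Agree} on bits is the input of some agent in $\C$, and takes $O(\log^2N)$ rounds. The output of \textsc{Median} is a $(C_1f)$-median of the honest inputs, and takes $O(K\log^2N)$ rounds.
\end{itemize}
Message lengths and local computation are polynomial in $N$ and the length of the inputs.
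\end{theorem}

Part (a) is not specific to the median. Since $\alpha$ is arbitrary, it gives every agent in $\C$ a copy of the whole data set with an arbitrarily small constant fraction of contamination, to which any robust estimator can be applied. Part (b) is almost-everywhere reliable transmission in the sense of \cite{dppu,bm}.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:fixed}}
Lemma \ref{l:exp} collects consequences of expansion. Lemmas \ref{l:test} and \ref{l:gather} analyze \textsc{Gather}, and Lemma \ref{l:bc} analyzes \textsc{Broadcast}. Lemmas \ref{l:avg} and \ref{l:elect} give agreement. Until the proof of Theorem \ref{thm:main} we work in the setting of Theorem \ref{thm:fixed}.

The matrix $P$ is symmetric and stochastic with positive diagonal, and its eigenvalues on $\mathbf 1^\perp$ lie in $[0,\sigma]$. Hence for every $S\subseteq V$,
\begin{equation}\label{eq:mix}
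\sum_{n\in V}\Bigl(P(n,S)-\frac{|S|}N\Bigr)^2\le\sigma^2|S| .
\end{equation}
Write $\Gamma_\beta(S)=\{n:P(n,S)\ge\beta\}$.

\begin{lemma}\label{l:exp}
Let $\alpha\le\beta\le1/4$.
\begin{itemize}
\item[(a)] If $|E_0|\le\beta N/2$ and $E_{i+1}\subseteq\Gamma_\beta(E_i)$ for each $i$, then $E_i=\emptyset$ for $i\ge\ell$.
\item[(b)] If $|S|\le\beta N/4$, there is a set $R_\beta(S)\supseteq S$ of size at most $2|S|$ such that $P(n,R_\beta(S))<\beta$ for every $n\notin R_\beta(S)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $|S|\le\beta N/2$, then \eqref{eq:mix} gives $|\Gamma_\beta(S)|\le4\sigma^2|S|/\beta^2\le|S|/4$. This proves (a). For (b), set $S_0=S$ and $S_{i+1}=S\cup\Gamma_\beta(S_i)$. These sets increase, and by induction $|S_{i+1}|\le|S|+|S_i|/4\le2|S|$. Take their limit.
\end{proof}

Let $F$ be the set of agents within distance $k$ of $B$ in $G_*$. If $n\notin F$, then every $n[j]$ is honest, and its message reaches $n$ intact in every exchange. We have $|F|\le(\Delta+1)^kf$. We take $C_1\ge66(\Delta+1)^k$ so large that $|F|\le\epsilon N$, $\epsilon N\ge1$ and $N\ge2c_1\ln N$. Define $R=R_\alpha(F)$ and the \emph{core} $\C=V\setminus R$. Then
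\begin{equation}\label{eq:core}
|R|\le2|F|\le2\epsilon N,\qquad P(n,R)<\alpha\ \text{ for }n\in\C .
\end{equation}

\begin{lemma}\label{l:test}
Let $S$ be a set of labels, let $E_0$ be the set of agents in $\C$ whose label is not in $S$, and let $v\in\C$. If $|E_0|\le\alpha N/2$, then $Y_{\ell+1}(v)$ accepts $S$. If $|E_0|\ge4\alpha N$, it does not.
\end{lemma}
\begin{proof}
Let $A_i$ be the set of $n\in\C$ such that $Y_i(n)$ accepts $S$, and let $E_i=\C\setminus A_i$. For $n\in\C$, the children of $Y_{i+1}(n)$ are the views $Y_i(n[j])$.

If $n\in E_{i+1}$, then $P(n,E_i)+P(n,R)\ge2\alpha$, so $n\in\Gamma_\alpha(E_i)$ by \eqref{eq:core}. Lemma \ref{l:exp}(a) gives the first claim.

Now let $|E_0|\ge4\alpha N$. Each $n\in A_1$ has $P(n,E_0)<2\alpha\le|E_0|/(2N)$. By \eqref{eq:mix},
\begin{equation*}
|A_1|\le4\sigma^2N^2/|E_0|\le\alpha N/16 .
\end{equation*}
Each $n\in A_{i+1}$ has $P(n,A_i)>1-3\alpha\ge\alpha$. Lemma \ref{l:exp}(a), started from $A_1$, gives $A_{\ell+1}=\emptyset$.
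\end{proof}

\begin{lemma}\label{l:gather}
\textsc{Gather} takes $O(\log N)$ rounds, with messages and computation polynomial in $N$ and the label length. The output of each $v\in\C$ has size at most $(1+\alpha)N$. For all but at most $11\alpha N$ agents $u\in V$, we have $u\in\C$ and the true label of $u$ is the unique output label that begins with $\id_u$.
\end{lemma}
\begin{proof}
Fix $v\in\C$.

\textit{Step 1: every core view is counted.} Let $W_i$ be the set of endpoints of the walks from $v$ that follow $i$ ports and stay in $\C$. These sets increase, because $P$ has a positive diagonal. Each $n\in W_i$ has $P(n,W_{i+1})>1-\alpha$. If $|W_{i+1}|\le N/2$, then \eqref{eq:mix} gives $|W_i|\le16\sigma^2|W_{i+1}|\le|W_{i+1}|/2$. Since $|W_0|=1$, it follows that $|W_\ell|>N/2$.

The same holds from any $u\in\C$, and $P$ is symmetric. So some walk of $2\ell$ ports leads from $v$ to $u$ inside $\C$. Passing to children along this walk turns $Y_{2\ell+D}(v)$ into $Y_D(u)$. Therefore
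\begin{equation}\label{eq:chain}
M\ge\mu(Y_0(u))\ge\cdots\ge\mu(Y_D(u))\ge1 .
\end{equation}

\textit{Step 2: some level contains the true network.} Call $u\in\C$ \emph{outvoted at level $i$} if $\mu(Y_{i+1}(u))\le\mu(Y_i(u))/2$. By \eqref{eq:chain}, each $u$ is outvoted at no more than $\log_2M\le\epsilon D$ levels. Hence at some level $i<D$ at most $\epsilon N$ agents are outvoted. Fix this level, and let $U$ be the set of the other agents of $\C$. Then $|V\setminus U|\le3\epsilon N$.

Identify $u\in U$ with the vertex $Y_i(u)$. These vertices are distinct, since their identifiers are. The majority continuation of $Y_i(u)$ is $Y_{i+1}(u)$, whose children are the views $Y_i(u[j])$. Thus
\begin{equation}\label{eq:planted}
\omega(u,u')\ge P(u,u')\qquad\text{for }u,u'\in U .
\end{equation}
Every row of $\omega$ sums to at most $1$, so
\begin{equation}\label{eq:cut}
\sum_{u\in U}\sum_{x\notin U}\omega(u,x)\le P(U,V\setminus U)\le3\epsilon N .
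\end{equation}

\textit{Step 3: the program has small cost on $U$.} Let $X$ be the matrix computed at this level. Its entries lie in $[0,1]$. Let $X'$ equal $1$ on $U\times U$, equal $0$ between $U$ and the other vertices, and equal $X$ elsewhere. It is block diagonal with positive semidefinite blocks, and its row sums are at most $N$, so it is feasible. The cost of $X$ therefore exceeds that of $X'$ by at most $1$. This says that
\begin{equation*}
\sum_{u,u'\in U}\omega(u,u')(1-X_{uu'})\le1+2\sum_{\substack{u\in U\\x\notin U}}\omega(u,x)X_{ux}.
\end{equation*}
By \eqref{eq:planted} and \eqref{eq:cut},
\begin{equation}\label{eq:local}
\sum_{u,u'\in U}P(u,u')(1-X_{uu'})\le7\epsilon N .
\end{equation}

\textit{Step 4: one candidate is close to $U$.} Choose unit vectors $z_u$, $u\in U$, with $\langle z_u,z_{u'}\rangle=X_{uu'}$, and give every agent of $V\setminus U$ a copy of one of them. Apply $I-P\succeq(1-\sigma)(I-\mathbf 1\mathbf 1^\top/N)$ to each coordinate. With \eqref{eq:local}, this gives
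\begin{align*}
&\frac{1-\sigma}N\sum_{n,m\in V}\bigl(1-\langle z_n,z_m\rangle\bigr)\\
&\qquad\le\sum_{n,m\in V}P(n,m)\bigl(1-\langle z_n,z_m\rangle\bigr)\\
&\qquad\le7\epsilon N+2|V\setminus U|\le13\epsilon N .
\end{align*}
Hence some $u\in U$ satisfies $\sum_{u'\in U}(1-X_{uu'})\le15\epsilon N$. Then $\sum_{u'\in U}X_{uu'}\ge N-18\epsilon N$, and the row constraint in \eqref{eq:sdp} gives $\sum_{x\notin U}X_{ux}\le18\epsilon N$.

It follows that the set $\{x:X_{ux}\ge1/2\}$ misses at most $30\epsilon N$ vertices of $U$ and contains at most $36\epsilon N$ other vertices. The corresponding candidate has size at most $(1+\alpha)N$ and misses the labels of at most $31\epsilon N\le\alpha N/2$ agents of $\C$. By Lemma \ref{l:test} it is accepted.

\textit{Step 5: the output.} By Step 4, agent $v$ outputs some accepted candidate of size at most $(1+\alpha)N$. By Lemma \ref{l:test}, it contains the labels of more than $|\C|-4\alpha N\ge(1-5\alpha)N$ agents of $\C$. So it contains at most $6\alpha N$ other labels, and each of these repeats the identifier of at most one honest agent. This gives the bound $11\alpha N$.

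\textit{Step 6: complexity.} A view of order $2\ell+D=O(\log N)$ consists of $(d+1)^{2\ell+D}=N^{O(1)}$ labels. There are $D$ programs, each with at most $M=N^{O(1)}$ vertices. In the space of symmetric matrices with unit diagonal, the feasible set of \eqref{eq:sdp} has entries in $[0,1]$ and contains a ball of radius $M^{-O(1)}$ around the matrix with all off-diagonal entries $1/(2M)$. It also has a polynomial-time separation oracle. For such a convex body, the ellipsoid method finds a feasible point that minimizes a rational linear function to within $1$ in deterministic polynomial time \cite{gls}. Each of the at most $DM$ tests takes polynomial time.
\end{proof}

\begin{lemma}\label{l:bc}
Parts (a) and (b) of Theorem \ref{thm:fixed} hold.
\end{lemma}
\begin{proof}
Fix $v\in\C$. Let $F_v$ be the set of at most $11\alpha N$ exceptional agents of Lemma \ref{l:gather} in the mapping stage, and put $\C_v=V\setminus R_{1/4}(F_v)$. Then $|\C_v|\ge(1-22\alpha)N$, and every $u\in\C_v$ satisfies
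\begin{equation}\label{eq:map}
\begin{gathered}
u\in\C,\qquad\id_u\in I_v,\qquad P(u,V\setminus\C_v)<1/4,\\
g_v(\id_u,j)=\id_{u[j]}\ \text{ for all }j .
\end{gathered}
\end{equation}
If the topology is known, \eqref{eq:map} holds with $\C_v=\C$ by \eqref{eq:core}. The rest of the proof uses no other property of $\C_v$.

Consider any call of \textsc{Broadcast}. Let $E_i$ be the set of $u\in\C_v$ with $\hat Z_{\ell-i}(\id_u)\ne Z_{\ell-i}(u)$. Lemma \ref{l:gather} gives $|E_0|\le11\alpha N\le N/8$.

Let $u\in\C_v$, and suppose that $m=u[j]$ lies in $\C_v\setminus E_i$. Since $P$ is symmetric, some port of $m$ leads to $u$. All ports of $m$ lead to honest agents, whose identifiers are distinct, so the port $j'$ chosen by the algorithm leads to $u$. The $j$th vote for $\id_u$ is therefore the true view $Z_{\ell-i-1}(u)$.

If $u\in E_{i+1}$, at least half of its votes are wrong, so $P(u,E_i)\ge1/4$ by \eqref{eq:map}. Lemma \ref{l:exp}(a) with $\beta=1/4$ gives $E_\ell=\emptyset$. The complexity bounds follow from Lemma \ref{l:gather}, since $Z_\ell(n)$ has polynomial length.
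\end{proof}

\begin{lemma}\label{l:avg}
$\textsc{Avg}_h$ takes $O(h\log N)$ rounds. Its outputs on $\C$ have spread at most $2^{-h}$, and each is within $2^{-h}+32|R|/|\C|$ of the mean of the inputs on $\C$.
\end{lemma}
\begin{proof}
\textit{Step 1: the mean.} Write the update \eqref{eq:sign} as $y_n\leftarrow y_n+\gamma\xi_n$, where $|\xi_n|\le1$. Terms for pairs inside $\C$ cancel, so $|\sum_{n\in\C}\xi_n|\le P(\C,R)\le|R|$. Stage $i$ thus changes $\sum_{n\in\C}y_n$ by at most $16\cdot2^{-i}|R|$, and all stages together change it by at most $32|R|$. It remains to show that stage $i$ reduces a spread of at most $2^{-i}=\Lambda\gamma$ to at most $2^{-i-1}$.

\textit{Step 2: level sets.} Let $S$ consist of the agents of $\C$ whose value exceeds some threshold. Then
\begin{equation*}
\sum_{n\in S}\xi_n\le-P(S,\C\setminus S)+P(S,R).
\end{equation*}
The right side is always at most $\alpha|S|$. It also equals $-P(S,V\setminus S)+2P(S,R)$. When $|S|\le N/2$, we have $P(S,V\setminus S)\ge(1-\sigma)|S|/2$, so it is at most $-|S|/4$.

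\textit{Step 3: a potential.} Let $\rho=1/64$ and $\phi_n=e^{\rho y_n/\gamma}$. Put $\Phi=\sum_{n\in\C}\phi_n$ and $\Psi=\sum_{n\in\C}1/\phi_n$, and let $\phi_*$ be a median of $(\phi_n)_{n\in\C}$. Integrate Step 2 over the sets $\{n\in\C:\phi_n>z\}$, $z>0$, which have size at most $N/2$ for $z\ge\phi_*$. This yields
\begin{equation*}
\sum_{n\in\C}\phi_n\xi_n\le\alpha\Phi-\tfrac14(\Phi-N\phi_*)_+ .
\end{equation*}
Since $e^z\le1+z+z^2$ for $|z|\le1$, one update increases $\ln\Phi$ by at most
\begin{equation*}
\rho\alpha+\rho^2-\tfrac\rho4(1-N\phi_*/\Phi)_+ .
\end{equation*}
By symmetry, the same bound holds for $\ln\Psi$, with $\Psi$ and $1/\phi_*$ in place of $\Phi$ and $\phi_*$.

Now $2\rho\alpha+2\rho^2\le\rho/16$, so $\ln(\Phi\Psi)$ never increases by more than $\rho/16$. If $\Phi\Psi\ge4N^2$, then one of $N\phi_*/\Phi$ and $N/(\phi_*\Psi)$ is at most $1/2$, and $\ln(\Phi\Psi)$ decreases by at least $\rho/16$. At the start of the stage, $\ln(\Phi\Psi)\le\ln N^2+\rho\Lambda$. After $16\Lambda$ updates we therefore have $\Phi\Psi\le8N^2$. The spread is then at most $\gamma\rho^{-1}\ln(8N^2)\le\Lambda\gamma/2$.
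\end{proof}

By \eqref{eq:core}, the error in Lemma \ref{l:avg} is below $0.01$ whenever $h\ge7$. Say that $v$ \emph{hears $u$} if $u\in\C_v$ and, as decoded by $v$, no other identifier in $I_v$ claims the slot of $u$. Call a block \emph{usable} if some honest agent that chose it is heard by at least two thirds of $\C$.

\begin{lemma}\label{l:elect}
(a) Suppose all agents of $\C$ give \textsc{Agree} the same usable block in the same position. Then they output a common bit, which is the input of one of them.

(b) With probability at least $1-N^{-2}$, all agents of $\C$ elect the same usable block.
\end{lemma}
\begin{proof}
\textit{Step 1: phases.} If at least two thirds of $\C$ hold the same bit before a phase, then by Lemma \ref{l:avg} all of $\C$ hold it afterwards, whatever the kings are. In particular, a unanimous input is preserved.

Consider the phase for the slot of an agent $u$ that is heard by two thirds of $\C$. Then $u\in\C$. If $u$ broadcasts $1$, then $y_u\ge1/2$, so $y_v>0.4$ for all $v\in\C$, and everyone who hears $u$ ends the phase with $1$. The case of $0$ is symmetric. The next phase makes $\C$ unanimous. This proves (a).

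\textit{Step 2: the lottery.} The sets $\C_v$ are determined before the lottery, and we condition on them. Let $H_b$ be the set of honest agents that choose block $b$. We claim that, with probability at least $1-N^{-2}$, the following hold for all $b$ and all $v\in\C$:
\begin{itemize}
\item[(i)] $|H_b|\le1.01\kappa$ and $|H_b\cap\C_v|\ge0.99\kappa$;
\item[(ii)] at most $0.04\kappa$ agents of $H_b$ share a slot with another honest agent.
\end{itemize}
The two counts in (i) are binomial, with means at most $\kappa$ and at least $(1-22\alpha)\kappa$. Given block choices that satisfy (i), reveal the slots of $H_b$ one by one. Each repeats an earlier slot with probability at most $0.0101$. The number of repeats is thus dominated by a binomial variable of mean at most $0.011\kappa$, and (ii) holds if there are at most $0.02\kappa$ repeats. By Chernoff's bound, each of these at most $3N^2$ conditions fails with probability at most $e^{-c\kappa}$, for an absolute constant $c>0$. The claim follows when $c_1$ is large. Assume (i) and (ii) from now on.

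\textit{Step 3: light blocks are usable.} Suppose $b$ is not heavy for $v$. By (i), at most $0.06\kappa$ identifiers other than those of $\C_v$ claim $b$. An agent $u\in H_b$ is heard by $v$ unless it lies outside $\C_v$, or shares its slot with an honest agent, or one of these identifiers claims its slot. This excludes at most
\begin{equation*}
0.02\kappa+0.04\kappa+0.06\kappa\le|H_b|/8
\end{equation*}
agents. If $b$ is heavy for at most a tenth of $\C$, then by averaging some $u\in H_b$ is heard by a fraction at least $\frac9{10}\cdot\frac78>\frac23$ of $\C$. Put $s(b)=\max_{v\in\C}s_v(b)$. By Lemma \ref{l:avg}, every block with $s(b)\le0.09$ is usable.

\textit{Step 4: some block has a low score.} If $b$ is heavy for $v$, then by (i) more than $0.04\kappa$ identifiers other than those of $\C_v$ claim it. There are at most $23\alpha N=23\alpha\kappa J$ such identifiers in $I_v$, so at most $575\alpha J\le0.01J$ blocks are heavy for $v$. Averaging over $v$, some block $b_*$ is heavy for at most a fraction $0.01$ of $\C$. Then $s(b_*)\le0.02$.

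\textit{Step 5: the tree.} We show by induction that, at the ancestor of $b_*$ at height $i$, all agents of $\C$ have the same winner $b$, and
\begin{equation*}
s(b)\le0.02+\frac{i}{128N}.
\end{equation*}
Such a block is usable by Step 3. The claim holds for $i=0$.

Suppose it holds at a child of the current node, with winner $b$. The agents may disagree about the other child, but part (a) applies to both calls of \textsc{Agree}. The first call returns a common pair $(e,e')$. One entry of the pair is $b$, because unanimous bits are preserved. The second call returns the input of some $v\in\C$, so the common winner $b'$ satisfies $s_v(b')\le s_v(b)\le s(b)$. The scores of $b'$ have spread at most $2^{-\ell-7}\le1/(128N)$ on $\C$. This completes the induction, and the root gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The core has the required size, because $|R|\le2(\Delta+1)^kf$. Lemma \ref{l:bc} gives (a) and (b).

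A phase takes $O(\log N)$ rounds, and \textsc{Agree} has $O(\log N)$ phases. The tree has $O(\log N)$ levels, and the nodes of one level are processed in parallel, with polynomially many bits in each broadcast. The numbers in \eqref{eq:sign} are rationals of $O(\log N)$ bits. This gives the complexity bounds in (c), and Lemma \ref{l:elect} gives the statement on \textsc{Agree}.

In \textsc{Median}, the agents of $\C$ therefore keep a common interval. If they keep the lower half, some $v\in\C$ had $y_v\ge1/2$. By Lemma \ref{l:avg},
\begin{equation*}
|\{n\in\C:q_n\le z\}|\ge|\C|/2-32|R|-1/4 .
\end{equation*}
The term $1/4$ can be dropped, since all the other terms are multiples of $1/2$. If they keep the upper half, the same bound holds for the number of $n\in\C$ with $q_n\ge z+1$.

Thus at least $|\C|/2-32|R|$ inputs from $\C$ are at most the right end of the interval, and at least as many are at least its left end. Both statements are trivial at the start, and at the end the interval is a single point. Since $|\C|\ge|H|-|R|$ and $33|R|\le C_1f$, this point is a $(C_1f)$-median.
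\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We take $C_0\ge C_1$ sufficiently large.

\textit{Step 1: the links.} There are at most $\Delta N/2$ links. By Hoeffding's inequality, with probability at least $1-N^{-2}$ every observed link frequency is within $p$ of the link's probability. Kept links then have probability at least $p$, and dropped links have probability at most $3p$. A graph of maximum degree at most $\Delta$ has Laplacian norm at most $2\Delta$, so
\begin{equation*}
\lambda_2(L_*)\ge\lambda-6p\Delta\ge\lambda/2 .
\end{equation*}
A kept link stays down throughout round $i$ with probability at most $1/(\Delta N^3i^2)$. Summing over links and rounds, the probability that this ever happens is at most $N^{-2}$.

Condition on a link sequence with neither kind of failure. The rounds then form an execution on the fixed graph $G_*$, and the lottery is still uniform. Hence the conclusions of Theorem \ref{thm:fixed} hold with probability at least $1-3N^{-2}\ge1-1/N$.

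\textit{Step 2: timing.} Everything before the first frame takes $O(\log^4N)$ steps. A frame that starts by time $t$ has $O(\log t\,\log^2N)$ rounds, each of $O(\log(Nt))$ steps. For $t\ge C_0\log^4N$, the first frame thus starts by time $t/2$, and every frame that starts by time $t$ lasts at most $t/4$. So the last frame completed by time $t$ started at some $s\in[t/2,t]$. This proves (a).

\textit{Step 3: accuracy.} Let $r=C_0f<|H|/2$ and $j=\lceil|H|/2-r\rceil$. The $r$-medians of a family form the interval from its $j$th smallest to its $j$th largest member. Both endpoints are $1$-Lipschitz in the maximum norm. If $s\ge\max_n|\theta_n|$, projection on $[-s,s]$ does not increase $|\bar\theta_n(s)-\theta_n|$, and rounding adds at most $1/s\le2/t$. Since $x(t)$ is an $r$-median of the rounded averages, (b) follows.

Finally, let $\tau<\min\{1/2,\delta\}$. The averaged bias is at most $v_0s^{-1}\sum_{t<s}(t+1)^{-\delta}=o(s^{-\tau})$. By the law of the iterated logarithm, the averaged noise of each honest agent is almost surely $O(\sqrt{\ln\ln s/s})=o(s^{-\tau})$. Part (c) now follows from (b).
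\end{proof}

\section{Sharpness and limitations}
The two losses of order $f$ are unavoidable. The attacker can cut off any $\lfloor f/\Delta\rfloor$ agents by corrupting their outside neighbors. It can also let its agents follow the algorithm. With distinct values, the honest agents then cannot tell whether the $f$ smallest or the $f$ largest values belong to $B$, and the two resulting sets $\Theta_r$ are disjoint when $r<(f-1)/2$.

The $O(\log N)$ rounds of \textsc{Broadcast} are optimal, since in $t$ rounds an agent can hear from at most $(\Delta+1)^t$ agents. Fast exact agreement also requires both the lottery and a Byzantine set fixed in advance. Indeed, on a complete network, almost-everywhere agreement followed by one round of voting gives full Byzantine agreement. That task needs $f+1$ rounds for deterministic algorithms \cite{fl}, and $\Omega(f/\sqrt{N\log N})$ expected rounds when a fully informed attacker corrupts agents during the execution \cite{bjbo}.

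The algorithm is not practical. The tolerated fraction of Byzantine agents is very small, and the degree of the polynomial that bounds messages and computation is very large and depends on $\Delta$ and $\lambda$. For this reason we report no simulations. Unlike \cite{yck}, we also need bounded degrees and knowledge of $N$, $\Delta$ and $\lambda$, and our guarantee holds with probability $1-1/N$ rather than almost surely. We do not know whether polylogarithmic time is possible with polylogarithmic messages and linearly many faults.

\section{Conclusion}
On bounded-degree random networks that are expanders on average, the median keeps its robustness when a small constant fraction of the agents, fixed in advance, forges messages as well as data. With messages of polynomial length and polynomial computation, all but $O(f)$ agents reach exact agreement in polylogarithmic time with high probability, and their estimate converges to within $O(f)$ ranks of the honest median. The argument rests on one observation: the continuation of an honest view can be outvoted only logarithmically many times, and this is enough to recover the true network from mostly forged reports.

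\begin{thebibliography}{99}
\bibitem{fgp} M. Franceschelli, A. Giua, and A. Pisano, ``Finite-time consensus on the median value with robustness properties,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.
\bibitem{dashti} Z. A. Z. Sanai Dashti, C. Seatzu, and M. Franceschelli, ``Dynamic consensus on the median value in open multi-agent systems,'' in \emph{Proc. IEEE CDC}, 2019.
\bibitem{elst} A. van Elst, O. Fercoq, I. Colin, and S. Cl\'emen\c{c}on, ``Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning,'' arXiv:2601.20571, 2026.
\bibitem{yck} S. Yu, Y. Chen, and S. Kar, ``Dynamic median consensus over random networks,'' arXiv:2110.05317, 2021.
\bibitem{bbj} W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust consensus in distributed networks using total variation,'' arXiv:1309.7264, 2013.
\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, 2013.
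\bibitem{stolz} D. Stolz and R. Wattenhofer, ``Byzantine agreement with median validity,'' in \emph{Proc. OPODIS}, 2015.
\bibitem{hkrs} B. Haeupler, M. Kaufmann, R. R. Ravi, and U. Schaller, ``Adversarially-robust gossip algorithms for approximate quantile and mean computations,'' arXiv:2502.15320, 2025.
\bibitem{dppu} C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, ``Fault tolerance in networks of bounded degree,'' \emph{SIAM J. Comput.}, vol. 17, 1988.
\bibitem{upfal} E. Upfal, ``Tolerating a linear number of faults in networks of bounded degree,'' \emph{Inform. and Comput.}, vol. 115, 1994.
\bibitem{bm} M. Bafna and D. Minzer, ``Constant degree networks for almost-everywhere reliable transmission,'' arXiv:2501.00337, 2025.
\bibitem{adp} J. Augustine, F. Dufoulon, and G. Pandurangan, ``Fully-distributed Byzantine agreement in sparse networks,'' arXiv:2410.20865, 2024.
\bibitem{kssv} V. King, J. Saia, V. Sanwalani, and E. Vee, ``Towards secure and scalable computation in peer-to-peer networks,'' in \emph{Proc. FOCS}, 2006.
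\bibitem{apr} J. Augustine, G. Pandurangan, and P. Robinson, ``Fast Byzantine agreement in dynamic networks,'' in \emph{Proc. PODC}, 2013.
\bibitem{yk} M. Yamashita and T. Kameda, ``Computing on anonymous networks, Part I: Characterizing the solvable cases,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 7, 1996.
\bibitem{littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol. 2, 1988.
\bibitem{kmm} A. Kolla, K. Makarychev, and Y. Makarychev, ``How to play unique games against a semi-random adversary,'' in \emph{Proc. FOCS}, 2011.
\bibitem{mmv} K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, ``Approximation algorithms for semi-random partitioning problems,'' in \emph{Proc. STOC}, 2012.
\bibitem{akkstv} S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, and N. Vishnoi, ``Unique games on expanding constraint graphs are easy,'' in \emph{Proc. STOC}, 2008.
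\bibitem{ss} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 42, 1996.
\bibitem{bgp} P. Berman, J. A. Garay, and K. J. Perry, ``Towards optimal distributed consensus,'' in \emph{Proc. FOCS}, 1989.
\bibitem{feige} U. Feige, ``Noncryptographic selection protocols,'' in \emph{Proc. FOCS}, 1999.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{fl} M. J. Fischer and N. A. Lynch, ``A lower bound for the time to assure interactive consistency,'' \emph{Inform. Process. Lett.}, vol. 14, 1982.
\bibitem{bjbo} Z. Bar-Joseph and M. Ben-Or, ``A tight lower bound for randomized synchronous consensus,'' in \emph{Proc. PODC}, 1998.
\end{thebibliography}
\end{document}
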